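\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
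\newcommand{\cF}{\mathcal F}

\title{A Lindeberg-Type Central Limit Theorem for Bounded Outcomes under Interference and Stratified Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when weighting estimators are asymptotically normal under interference if no exposure mapping is assumed. Consider a sum of bounded functions of arbitrary subsets of $m$ assignments, drawn independently or by stratified complete randomization. Let $\sigma$ be its standard deviation, and let $A$ be the largest total range of the summands that involve any one assignment. We prove that the standardized sum is within Wasserstein distance $KA\log(em)/\sigma$ of the normal law, for an absolute constant $K$, and that it is asymptotically normal whenever $A\sqrt{\log(em)}/\sigma\to0$. Nothing further is assumed about the sizes or overlaps of the subsets, the strata, or the treated fractions. Both statements are optimal up to the logarithms. For the Horvitz--Thompson estimator of the direct effect on $N$ units, with bounded outcomes, treatment probabilities bounded away from zero and one, and variance at least of order $1/N$, this gives normality on every network of maximum degree $o(\sqrt{N/\log N})$. Normality can fail at degree $\sqrt N$, while dependency-graph bounds stop near degree $N^{1/4}$. We derive central limit theorems and conservative intervals for H\'ajek estimators in two-stage trials with bounded outcomes, under a corresponding lower bound on the variance. The main tool is an inequality, free of the dimension, that controls how the variance of the sum responds to a change in the design.
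\end{abstract}

\section{Introduction}

In a two-stage randomized trial \citep{HH}, clusters are assigned to treatment regimes and units are then randomized according to the regime of their cluster. \citet{HT} recently characterized the local weighting estimators that are unbiased for policy effects in such trials when interference crosses cluster boundaries and no exposure mapping is available. Their identification results allow neighborhoods of any size, but their central limit theorem does not. With $n$ clusters, it requires each unit to depend on a bounded number of clusters, each cluster to reach a fraction $O(1/n)$ of the population, and the variance to be $\omega(n^{-4/3})$. Under complete randomization it also requires a bounded number of strata. This leaves open how much interference a normal approximation can tolerate when outcomes are otherwise unrestricted.

\begin{example}[Many small overlaps]\label{ex:intro}
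Each of $N$ people has about $N^{0.45}$ contacts, and two people rarely have more than one contact in common. Each outcome is an unknown bounded function of the treatments of a person and their contacts. One treatment then enters a fraction $N^{-0.55}$ of the outcomes, which is small relative to a standard error of order $N^{-1/2}$. Yet each outcome shares a treatment with about $N^{0.9}$ others, far too many for a dependency-graph argument. Under complete randomization, all pairs of outcomes may be dependent.
\end{example}

We show that the first of these two counts is the one that matters. Call the share of the population whose outcomes or weights can depend on a given assignment the \emph{reach} of that assignment. Suppose that outcomes and weights are bounded, and that assignments are independent or completely randomized within strata. Then the estimator is asymptotically normal once the ratio of its standard error to the largest reach grows faster than the square root of the logarithm of the number of assignments. When the standard error and the reach are comparable, a single coin flip can determine the estimator. Our condition therefore cannot be weakened by more than the logarithmic factor. It plays the role that Lindeberg's condition plays for bounded independent summands.

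The result follows from a general bound for sums of local functions, Theorem~\ref{thm:main}. Its proof reveals the assignments in random order and tracks the conditional variance of the sum. The difficulty is to bound the fluctuations of this conditional variance in terms of the true variance, which cancellation among the summands can make much smaller than any termwise bound. We do so by moving the design along a curve of product measures and using the fact that the variance stays nonnegative along the whole curve.

\section{Related works and contributions}

Central limit theorems for unrestricted bounded outcomes usually rest on a dependency graph \citep{AS,Chin}. Under Bernoulli assignment on a network of maximum degree $d$, this graph can have degree $D$ of order $d^2$. Suppose the variance of the estimator has order $1/N$. The standard bound from Stein's method \citep{Ross} then requires $D=o(N^{1/4})$, and the cumulant method of \citet{Janson} allows $D\le N^{1/2-\epsilon}$. For general networks the latter means $d\le N^{1/4-\epsilon/2}$, which is the best published exponent that we know in this generality. No theorem that uses only $D$ can pass $D\asymp\sqrt N$, since $D$ summands may be copies of one random sign. \citet{Chin} also applies the perturbative method of \citet{Chatterjee}, allowing weak interference outside a sparse graph. For complete randomization, the closest result is that of \citet{HT}, who construct a coupling for each summand and assume that neighborhoods meet a bounded number of clusters.

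Larger degrees have been treated under additional structure. \citet{LW} and \citet{PW} allow dense networks when outcomes are smooth in the fraction of treated neighbors and the network is drawn from, or converges to, a graphon. A degree condition of order $\sqrt N$ appears in \citet{Ogburn}, within a structural equation model in which neighbors act through known summaries. We make no such assumptions, and our theorem does not contain these results.

Functions of independent variables in which each variable is used at most $d$ times are known as read-$d$ families. Their sums satisfy tail bounds that depend on $d$ and not on the number of arguments of each function \citep{Finner,GLSS}. Theorem~\ref{thm:main} gives a normal approximation of the same kind, at the scale of the true variance.

Several ingredients of the proof are known. Lemma~\ref{lem:var} is a variance form of the Brascamp--Lieb inequalities of \citet{CLL} and \citet{BCLM}, and we use their commutation argument. Revealing coordinates in random order is one of the localization schemes studied by \citet{CE}. Our last step is a variant of the Lindeberg argument for martingales \citep{Bolthausen}. Bounding a first derivative through nonnegativity and a second derivative is the idea of the inequality of \citet{Glaeser}.

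Our contributions are the following.
\begin{enumerate}
\item[(i)] \emph{A normal approximation governed by reach.} Theorem~\ref{thm:main} covers bounded summands with arbitrary neighborhoods, under independent assignment and under any stratified complete randomization, with any number of arms. It is optimal up to logarithms.
\item[(ii)] \emph{The critical degree exponent.} For direct effects with bounded outcomes, probabilities bounded away from zero and one, and variance $\Omega(1/N)$, the critical exponent for the maximum degree is $1/2$ (Corollary~\ref{cor:degree}).
\item[(iii)] \emph{Inference in two-stage trials.} Theorem~\ref{thm:clt} removes the bounds on the number of neighboring clusters and of strata from the theorem of \citet{HT}. Under their other conditions it lowers the required variance from $\omega(n^{-4/3})$ to $\omega(n^{-2}\log n)$. It also covers cluster-agnostic estimators under unit-level complete randomization, which they left open.
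\item[(iv)] \emph{A stability inequality for the variance.} Proposition~\ref{prop:key}, on which the other results rest, bounds a mixed third moment of a sum of local functions with no dependence on the number of assignments or on neighborhood sizes.
\end{enumerate}

\section{Setup}

We follow the design-based framework of \citet{HT}. There are $N$ units $u$, divided into $n$ clusters $i$. Cluster $i$ receives a label $C_i$ from a finite set, and its units receive the treatment vector $\bW_i$. Write $\bC$ and $\bW$ for the full assignment vectors.

\begin{assumption}[Treatment mechanism and interference]\label{ass:mech}
Given $\bC$, the vectors $\bW_i$ are independent, and the law of $\bW_i$ depends only on $i$ and $C_i$. The outcome $Y_u$ is a fixed function of $\bW_{\cN_u}$, where $\cN_u$ is a set of units containing $u$.
\end{assumption}

Let $\cN_u^{(cl)}$ be the set of clusters that meet $\cN_u$. Units are aggregated with known weights $\gamma_u\ge0$ that sum to one. The \emph{cluster-level reach} and the \emph{unit-level reach} are
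\[
\delta=\max_i\sum_{u:\,i\in\cN_u^{(cl)}}\gamma_u,
\qquad
\delta_0=\max_v\sum_{u:\,v\in\cN_u}\gamma_u .
\]

\begin{definition}[Stratified design]\label{def:strat}
A random vector $X=(X_1,\dots,X_m)$ with finite support is \emph{stratified} if its coordinates can be partitioned into independent strata of two kinds. A \emph{singleton} has an arbitrary law. A \emph{permuted stratum} has at least two coordinates and is a uniformly random arrangement of a fixed list of labels, with repetitions allowed.
\end{definition}

This class includes Bernoulli assignment with unequal probabilities, complete randomization with any number of arms, matched pairs, and independent combinations of these.

We estimate a fixed number of quantities, indexed by $l$. For each of them, unit $u$ has a weight $\beta_{ul}$ that is a function of $\bW_{\cN_u}$ and $(C_i)_{i\in\cN_u^{(cl)}}$. Limits are taken along a sequence of experiments.

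\begin{assumption}[Outcomes and weights]\label{ass:weights}
There are a fixed constant $C_0$ and a number $b$, which may grow along the sequence, such that for all $u$ and $l$,
\[
|Y_u|\le C_0,\qquad |\beta_{ul}|\le b,\qquad \E\beta_{ul}=1,\qquad \E|\beta_{ul}|\le C_0 .
\]
\end{assumption}

\begin{assumption}[Cluster-agnostic weights]\label{ass:agnostic}
For all $u$ and $l$, we have $\E[\beta_{ul}\mid\bC]=1$, $\E[\beta_{ul}Y_u\mid\bC]=\E[\beta_{ul}Y_u]$, and $\E[|\beta_{ul}|\mid\bC]\le C_0$.
\end{assumption}

The estimands are $\tau_l=\sum_u\gamma_u\E[\beta_{ul}Y_u]$. For the unbiased weights of \citet{HT}, these are the population average potential outcomes whose contrasts give the direct, indirect, total and overall effects. The bounds on mean absolute weights hold automatically for nonnegative weights.

\section{Estimation and asymptotic properties}\label{sec:est}

The H\'ajek estimators and their linearized summands are
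\[
\hat\tau_l=\frac{\sum_u\gamma_u\beta_{ul}Y_u}{\sum_u\gamma_u\beta_{ul}},
\qquad
V_{ul}=\beta_{ul}(Y_u-\tau_l),
\]
with $\hat\tau_l=0$ if the denominator vanishes. Bold symbols denote vectors indexed by $l$. Let $\bS=\Var(\sum_u\gamma_u\bV_u)$, and let $\bS(\mathbf c)$ be the same covariance matrix conditional on $\bC=\mathbf c$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose Assumptions~\ref{ass:mech} and~\ref{ass:weights} hold.
\begin{enumerate}
\item[(i)] If $\bC$ is stratified, then $\|\bS\|=O(b\delta)$. If in addition
\[
\lambda_{\min}(\bS)=\omega\bigl(b^2\delta^2\log(en)\bigr),
\]
then $\bS^{-1/2}(\hat\bt-\bt)\Rightarrow\mathcal N(\mathbf0,I)$. The within-cluster laws are arbitrary.
\item[(ii)] Suppose Assumption~\ref{ass:agnostic} holds and $\bW$ is stratified conditional on each value of $\bC$. Then $\sup_{\mathbf c}\|\bS(\mathbf c)\|=O(b\delta_0)$, where $\mathbf c$ ranges over the support of $\bC$. If in addition
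\[
\inf_{\mathbf c}\lambda_{\min}(\bS(\mathbf c))=\omega\bigl(b^2\delta_0^2\log(eN)\bigr),
\]
then $\bS(\bC)^{-1/2}(\hat\bt-\bt)\Rightarrow\mathcal N(\mathbf0,I)$. The law of $\bC$ and the number of clusters are arbitrary.
\end{enumerate}
\end{theorem}

\begin{remark}
The regularity conditions of \citet{HT} give $b=O(1)$ and $\delta=O(1/n)$, so part (i) needs only $\lambda_{\min}(\bS)=\omega(n^{-2}\log n)$. They point out that their condition can fail for weights that are nearly cluster-agnostic, whose variance is about $1/N$. Part (i) covers such weights when $N=o(n^2/\log n)$, in place of $N=o(n^{4/3})$. This includes the regime $N\asymp n^{3/2}$ of their simulations.
\end{remark}

The role of the degree is easiest to see in a single-stage experiment. Let $p_u=P(W_u=1)$ and
\[
\hat\tau_D=\frac1N\sum_u\Bigl(\frac{W_u}{p_u}-\frac{1-W_u}{1-p_u}\Bigr)Y_u .
\]
Its mean is the direct effect $\tau_D=N^{-1}\sum_u\{\E[Y_u\mid W_u=1]-\E[Y_u\mid W_u=0]\}$. Let $\sigma_D^2$ be its variance.

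\begin{corollary}[The critical degree]\label{cor:degree}
Suppose $\bW$ is binary and stratified, $p_u\in[p,1-p]$ for a fixed $p>0$, and $Y_u$ is a function of $\bW_{\cN_u}$ with $|Y_u|\le C_0$. Suppose every unit belongs to at most $d$ of the sets $\cN_u$. Then $(\hat\tau_D-\tau_D)/\sigma_D\Rightarrow\mathcal N(0,1)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma_D^2=\Omega(1/N)$ and $d=o(\sqrt{N/\log N})$;
\item[(ii)] $\sigma_D^2=\Omega(d/N)$ and $d=o(N/\log N)$.
\end{enumerate}
Under fair Bernoulli assignment, and also under balanced complete randomization, the conclusion can fail in (i) with $d=\lceil\sqrt N\rceil$ and in (ii) with $d=N$.
\end{corollary}

Case (i) covers Example~\ref{ex:intro}. Case (ii) concerns the largest possible order of the variance, which is $d/N$ by Lemma~\ref{lem:var} below.

\section{Inference}

Theorem~\ref{thm:clt} can be combined with any variance estimator that is asymptotically conservative at the scale of $\bS$. The following simple one requires no further assumptions. Let $\hat V_{ul}=\beta_{ul}(Y_u-\hat\tau_l)$. For a fixed contrast $\ba\ne\mathbf0$, define
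\[
\hat\sigma^2=2\delta\sum_u\gamma_u(\ba^\top\hat\bV_u)^2 .
\]

\begin{theorem}[Conservative intervals]\label{thm:ci}
Under all the conditions of Theorem~\ref{thm:clt}(i), the interval $\ba^\top\hat\bt\pm z_{1-\alpha/2}\hat\sigma$ covers $\ba^\top\bt$ with asymptotic probability at least $1-\alpha$, and its length is $O_P(\sqrt{b\delta})$. The same holds under the conditions of Theorem~\ref{thm:clt}(ii), with $\delta_0$ in place of $\delta$.
\end{theorem}

\begin{remark}
This interval does not need cross-cluster dependence to be negligible, as the HAC intervals of \citet{HT} for general weights do. Under their regularity conditions its length is $O_P(n^{-1/2})$. It can, however, be much longer than an interval based on the true variance, and we make no claim that it is efficient.
\end{remark}

\section{Central limit theorem under stratified randomization}\label{sec:general}

Let $X=(X_1,\dots,X_m)$ be stratified. Consider a finite sum
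\[
F=\sum_uf_u(X_{S_u}),\qquad S_u\subseteq\{1,\dots,m\},
\]
and positive numbers $w_u$ and $A$ such that
\begin{equation}\label{eq:load}
\max f_u-\min f_u\le w_u\quad\text{for all }u,
\qquad
\sum_{u:\,j\in S_u}w_u\le A\quad\text{for all }j .
\end{equation}
Write $\bar F=F-\E F$ and $\sigma^2=\Var(F)$. From here on, $\|\cdot\|_2$ is the $L^2$ norm, $Z$ is standard normal, and $K$ is an absolute constant that may change from line to line. The Wasserstein distance is $d_W(Y,Z)=\sup|\E\phi(Y)-\E\phi(Z)|$, with the supremum over $1$-Lipschitz $\phi$.

\begin{theorem}[Normal approximation]\label{thm:main}
Suppose $X$ is stratified, \eqref{eq:load} holds, and $\sigma>0$. Put $\varepsilon=A\sqrt{\log(em)}/\sigma$. Then
\[
d_W(\bar F/\sigma,Z)\le K\min\Bigl\{\varepsilon\sqrt{\log(e+1/\varepsilon)},\ \frac{A\log(em)}{\sigma}\Bigr\}.
\]
In particular, $\bar F/\sigma\Rightarrow\mathcal N(0,1)$ whenever $\varepsilon\to0$.
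\end{theorem}

\begin{remark}
For a sum of $m$ independent fair signs, $A=2$ and $\sigma=\sqrt m$. Taking $\phi$ to be the distance to the lattice that supports $\bar F/\sigma$ shows that $d_W$ is at least a constant multiple of $A/\sigma$. So the bound is optimal up to the logarithm. We do not know whether the logarithm can be removed. Also, $A$ cannot be replaced by the largest change in $F$ caused by one coordinate. The absolute value of the same sum changes by at most $2$ and has variance of order $m$, but its limit is not normal.
\end{remark}

The proof uses two inequalities. The first involves only the second condition in \eqref{eq:load}.

\begin{lemma}[Variance of a local sum]\label{lem:var}
Let $X$ be stratified, and let $w_u>0$ satisfy $\sum_{u:j\in S_u}w_u\le A$ for all $j$. For any functions $h_u$ of $X_{S_u}$,
\[
\Var\Bigl(\sum_uh_u\Bigr)\le2A\sum_u\frac{\Var(h_u)}{w_u}.
\]
If the coordinates are independent, the factor $2$ can be dropped.
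\end{lemma}

\begin{proposition}[Stability of the variance]\label{prop:key}
Suppose \eqref{eq:load} holds, and let $G=\sum_jg_j(X_j)$ with $\E g_j(X_j)=0$ for all $j$.
\begin{enumerate}
\item[(i)] If the coordinates of $X$ are independent, then $|\E[\bar F^2G]|\le9A\sigma\|G\|_2$.
\item[(ii)] If $X$ is stratified, then $|\E[\bar F^2G]|\le48A\sigma\|G\|_2$.
\end{enumerate}
\end{proposition}

\begin{remark}
The moment $\E[\bar F^2G]$ is the derivative of $\Var(F)$ when the design is perturbed with score $G$. Part (i) thus says that the standard deviation of $F$, as a function of the product measure, is Lipschitz with constant $9A/2$ in the Fisher information metric. In the proof, this derivative splits into two terms. The first is $O(A\sigma)$ by Lemma~\ref{lem:var}. We do not bound the second directly, but show that its own derivative is $O(A^2)$ everywhere. If it were much larger than $A\sigma$, it would stay large for long enough to make the variance negative. Part (ii) is reduced to part (i) by pairing the coordinates of each stratum at random.
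\end{remark}

\section{Proof}

We first prove the results of Section~\ref{sec:general} and then apply them to experiments.

\subsection{Proof of the normal approximation}

\subsubsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
For a pair $\alpha=\{i,j\}$ inside a permuted stratum, let
\[
P_\alpha h(X)=\tfrac12\{h(X)-h(X^{(ij)})\},
\]
where $X^{(ij)}$ is $X$ with coordinates $i$ and $j$ exchanged. For a singleton stratum $\alpha=\{j\}$, let $P_\alpha h=h-\E[h\mid X_{-j}]$. Each $P_\alpha$ is an orthogonal projection in $L^2$. Hence $\mathcal L=\sum_\alpha P_\alpha$ is self-adjoint, with $\E[h\,\mathcal Lh]=\sum_\alpha\|P_\alpha h\|_2^2$. Its kernel consists of the constants.

For every $S$, the operator $\mathcal L$ maps functions of $X_S$ to functions of $X_S$. Only the pairs with one index in $S$ need checking. For $i\in S$ in a permuted stratum $I$, the sum $\sum_{j\in I\setminus S}h(X^{(ij)})$ depends on $X_S$ and on the multiset of labels in $I\setminus S$. That multiset is determined by $X_S$.

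The spectral projections of $\mathcal L$ are polynomials in $\mathcal L$. So the component $h_{u,\lambda}$ of $h_u$ with eigenvalue $\lambda$ is again a function of $X_{S_u}$, and $P_\alpha h_{u,\lambda}=0$ unless $\alpha$ meets $S_u$. The sets $S_u$ that meet a given $\alpha$ have total weight at most $|\alpha|A$. By Cauchy--Schwarz,
\[
\lambda\Bigl\|\sum_uh_{u,\lambda}\Bigr\|_2^2
=\sum_\alpha\Bigl\|\sum_uP_\alpha h_{u,\lambda}\Bigr\|_2^2
\le2A\sum_u\sum_\alpha\frac{\|P_\alpha h_{u,\lambda}\|_2^2}{w_u}
=2A\lambda\sum_u\frac{\|h_{u,\lambda}\|_2^2}{w_u}.
\]
Divide by $\lambda$ and sum over $\lambda>0$. For independent coordinates we may take all strata to be singletons, and then $|\alpha|=1$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:key}}

\begin{proof}
We may assume $\sigma>0$ and $\|G\|_2=1$.

\medskip\noindent\textbf{Part (i).}
Let $\mu$ be the law of $X$ and $\theta_j=\|g_j\|_2$, so that $\sum_j\theta_j^2=1$. Write $e_S=\sum_{j\in S}\theta_j^2$ and $I_{uv}=S_u\cap S_v$. Exchanging the order of summation and using \eqref{eq:load} gives
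\begin{equation}\label{eq:count}
\sum_uw_ue_{S_u}\le A,\qquad
\sum_vw_ve_{I_{uv}}\le Ae_{S_u},\qquad
\sum_{u,v}w_uw_ve_{I_{uv}}\le A^2 .
\end{equation}

\emph{A family of product measures.} For real $s_j$, define
\[
\psi_j=\cos(\theta_js_j/2)+\sin(\theta_js_j/2)\,g_j(X_j)/\theta_j,
\]
with $\psi_j=1$ if $\theta_j=0$. Primes on $\psi_j$ denote derivatives in $s_j$. Since $g_j/\theta_j$ has mean zero and variance one under $\mu$, we have $\int\psi_j^2\,d\mu=1$ and $\int(\psi_j')^2\,d\mu=\theta_j^2/4$. Thus $\rho=\prod_j\psi_j^2$ is the density of a product probability measure for every $(s_1,\dots,s_m)\in\mathbb R^m$, and this measure is $\mu$ at the origin. In the rest of part (i), moments are taken under $\rho\,d\mu$.

Let $c_{uv}=\Cov(f_u,f_v)$. This is a smooth function of the parameters that depends only on those indexed by $S_u\cup S_v$. Write $\partial_S=\sum_{j\in S}\partial/\partial s_j$, and define
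\[
U=\sum_{u,v}c_{uv},\qquad
R=\sum_{u,v}\partial_{S_u}c_{uv},\qquad
T=\sum_{u,v}\partial_{I_{uv}}c_{uv}.
\]
We evaluate these at $s_1=\dots=s_m=s$ and regard them as smooth functions of $s\in\mathbb R$. Then $U=\Var(F)\ge0$. Since $\partial_{S_u\cup S_v}=\partial_{S_u}+\partial_{S_v}-\partial_{I_{uv}}$, symmetry in $u$ and $v$ gives
\begin{equation}\label{eq:deriv}
U'=2R-T,\qquad
T'=2\sum_{u,v}\partial_{S_u}\partial_{I_{uv}}c_{uv}-\sum_{u,v}\partial_{I_{uv}}^2c_{uv}.
\end{equation}
We claim that, for all real $s$,
\begin{equation}\label{eq:claim}
|R|\le A\sqrt U,\qquad |T'|\le9A^2 .
\end{equation}

By continuity, it suffices to prove \eqref{eq:claim} at those $s$ for which no $\psi_j$ vanishes on the support of $X_j$. This excludes only a discrete set. At such an $s$, the scores $\xi_j=2\psi_j'/\psi_j$ are independent, with $\E\xi_j=0$ and $\E\xi_j^2=\theta_j^2$. Because $\psi_j''=-\theta_j^2\psi_j/4$, we also have $\partial\xi_j/\partial s_j=-(\xi_j^2+\theta_j^2)/2$. Put
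\[
\xi_S=\sum_{j\in S}\xi_j,\qquad \kappa_S=\frac12\sum_{j\in S}(\xi_j^2+\theta_j^2)\ge0 .
\]
Then $\E\xi_S^2=\E\kappa_S=e_S$, and for $I\subseteq S$,
\begin{equation}\label{eq:rho}
\partial_S\rho=\xi_S\rho,\qquad \partial_S\partial_I\rho=(\xi_S\xi_I-\kappa_I)\rho .
\end{equation}
Let $\bar f_u$ be $f_u$ minus its mean at the current $s$, so that $|\bar f_u|\le w_u$. We differentiate $c_{uv}=\E[\bar f_u\bar f_v]-\E\bar f_u\,\E\bar f_v$ with these centering constants held fixed.

\emph{The bound on $R$.} By \eqref{eq:rho}, $\partial_{S_u}c_{uv}=\E[\bar f_u\bar f_v\xi_{S_u}]$, and so $R=\Cov(F,\sum_u\bar f_u\xi_{S_u})$. Each $\bar f_u\xi_{S_u}$ is a function of $X_{S_u}$ with second moment at most $w_u^2e_{S_u}$. Lemma~\ref{lem:var} for independent coordinates and \eqref{eq:count} give
\[
\Var\Bigl(\sum_u\bar f_u\xi_{S_u}\Bigr)\le A\sum_uw_ue_{S_u}\le A^2 .
\]
Hence $|R|\le A\sqrt U$.

\emph{The bound on $T'$.} Let $I=I_{uv}$, and let $S$ be either $S_u$ or $I$. By \eqref{eq:rho},
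\[
\partial_S\partial_Ic_{uv}
=\E[\bar f_u\bar f_v(\xi_S\xi_I-\kappa_I)]
-\E[\bar f_u\xi_S]\,\E[\bar f_v\xi_I]
-\E[\bar f_u\xi_I]\,\E[\bar f_v\xi_S].
\]
In both cases $S\cap S_v=I$, so $\E[\bar f_v\xi_S]=\E[\bar f_v\xi_I]$ by independence. Therefore
\begin{equation}\label{eq:second}
\partial_S\partial_Ic_{uv}
=\Cov(\bar f_u\xi_S,\bar f_v\xi_I)
-\E[\bar f_u\bar f_v\kappa_I]
-\E[\bar f_u\xi_I]\,\E[\bar f_v\xi_I].
\end{equation}
The second and third terms are each at most $w_uw_ve_I$ in absolute value, and so is the first when $S=I$. By \eqref{eq:count}, each of these contributes at most $A^2$ to the sum over $u$ and $v$.

It remains to treat the first term when $S=S_u$. Here we sum over $v$ before taking absolute values. For fixed $u$, the variable $\bar f_v\xi_{I_{uv}}$ is a function of $X_{S_v}$, so Lemma~\ref{lem:var} and \eqref{eq:count} give
\[
\Var\Bigl(\sum_v\bar f_v\xi_{I_{uv}}\Bigr)\le A\sum_vw_ve_{I_{uv}}\le A^2e_{S_u}.
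\]
It follows that
\[
\Bigl|\sum_u\Cov\Bigl(\bar f_u\xi_{S_u},\sum_v\bar f_v\xi_{I_{uv}}\Bigr)\Bigr|
\le\sum_uw_u\sqrt{e_{S_u}}\cdot A\sqrt{e_{S_u}}\le A^2 .
\]
Both sums in the formula \eqref{eq:deriv} for $T'$ are thus at most $3A^2$ in absolute value. This proves \eqref{eq:claim}.

\emph{Using nonnegativity.} We have $U(0)=\sigma^2$. Suppose that $T(0)>7A\sigma$, and let $s_*=5\sigma/(9A)$. At every $s\in[0,s_*]$ with $U(s)\le\sigma^2$, equations \eqref{eq:deriv} and \eqref{eq:claim} give
\[
U'(s)<2A\sigma-7A\sigma+9A^2s=-5A\sigma+9A^2s\le0 .
\]
So $U$ cannot rise above $\sigma^2$ on $[0,s_*]$, and this inequality holds on the whole interval. Integrating it gives $U(s_*)<\sigma^2-\frac{25}{18}\sigma^2<0$, which is impossible. The same argument applied to $s\mapsto U(-s)$ rules out $T(0)<-7A\sigma$. Hence $|U'(0)|\le2A\sigma+7A\sigma$. At $s=0$ the scores are $\xi_j=g_j$, so $U'(0)=\E[\bar F^2G]$ under $\mu$. This proves (i).

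\medskip\noindent\textbf{Part (ii).}
All moments now refer to the law of $X$. Independently of $X$, choose in each permuted stratum of size $r$ a uniformly random set of $\lfloor r/2\rfloor$ disjoint pairs. Call the resulting matching $M$. For a fixed value of $M$, let $\cH_M$ be generated by the unordered pair of labels on each matched pair and by the labels of the unmatched coordinates in permuted strata. Put $Q_Mh=h-\E[h\mid\cH_M]$.

\emph{Reduction to one matching.} For a stratum $I$, let $G_I=\sum_{j\in I}g_j(X_j)$. If $I$ is a singleton, then $Q_MG_I=G_I$, and we set $\lambda_I=1$. Now let $I$ be permuted, of size $r$. With the projections from the proof of Lemma~\ref{lem:var}, $Q_MG_I$ is the sum of $P_\alpha G_I$ over the matched pairs $\alpha\subseteq I$. For each $i\in I$ we have $\sum_{j\in I}g_i(X_j)=r\,\E g_i(X_i)=0$. Summing over all pairs in $I$ therefore gives
\[
\sum_{\alpha\subseteq I}P_\alpha G_I=\frac12\sum_{i\in I}\sum_{j\in I}\{g_i(X_i)-g_i(X_j)\}=\frac r2\,G_I .
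\]
A given pair is matched with probability $\lfloor r/2\rfloor/\binom r2$. So the average of $Q_MG_I$ over $M$ is $\lambda_IG_I$, where $\lambda_I=\lfloor r/2\rfloor/(r-1)\ge1/2$.

Let $G^*=\sum_IG_I/\lambda_I$. Then $G$ is the average of $Q_MG^*$ over $M$, and $\|G^*\|_2\le2$ because the strata are independent. It is therefore enough to show, for each fixed $M$, that
\begin{equation}\label{eq:onematching}
|\E[\bar F^2\tilde G]|\le24A\sigma\|\tilde G\|_2,\qquad\text{where }\tilde G=Q_MG^* .
\end{equation}

\emph{The bound for one matching.} Write $\cH=\cH_M$, $\tilde F=Q_MF$ and $\Phi=\E[\bar F\mid\cH]$. Call the matched pairs and the singleton strata \emph{blocks}. The law of $X$ is invariant under exchanging the labels in any collection of matched pairs. Given $\cH$, the blocks are therefore independent, each pair is in uniformly random order, and each singleton keeps its law. Moreover $\tilde G=\sum_\alpha\zeta_\alpha$, where $\zeta_\alpha$ is a function of the labels on block $\alpha$ with $\E[\zeta_\alpha\mid\cH]=0$. Since $\bar F=\tilde F+\Phi$ and $\E[\Phi^2\tilde G]=0$,
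\[
\E[\bar F^2\tilde G]=\E[\tilde F^2\tilde G]+2\E[\Phi H],\qquad H=\Cov(F,\tilde G\mid\cH).
\]
The sets $S_u$ that meet a block have total weight at most $2A$. Part (i), applied to the blocks conditionally on $\cH$, and Cauchy--Schwarz give
\[
|\E[\tilde F^2\tilde G]|\le18A\|\tilde F\|_2\|\tilde G\|_2\le18A\sigma\|\tilde G\|_2 .
\]

For the other term, write $H=\sum_uH_u$ with
\[
H_u=\Cov\Bigl(f_u,\sum_{\alpha\cap S_u\ne\varnothing}\zeta_\alpha\Bigm|\cH\Bigr),
\qquad
\E H_u^2\le w_u^2\sum_{\alpha\cap S_u\ne\varnothing}\E\zeta_\alpha^2 .
\]
Let $S_u^+$ consist of $S_u$ and the partners of its elements under $M$. The conditional law of $X_{S_u^+}$ given $\cH$ is determined by $X_{S_u^+}$, so $H_u$ is a function of $X_{S_u^+}$. Also, $\sum_{u:j\in S_u^+}w_u\le2A$ for all $j$. Lemma~\ref{lem:var}, applied to the law of $X$ and the sets $S_u^+$, gives
\[
\Var(H)\le4A\sum_uw_u\sum_{\alpha\cap S_u\ne\varnothing}\E\zeta_\alpha^2
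\le8A^2\sum_\alpha\E\zeta_\alpha^2=8A^2\|\tilde G\|_2^2 .
\]
Since $\E\Phi=0$ and $\|\Phi\|_2\le\sigma$, we obtain $2|\E[\Phi H]|\le6A\sigma\|\tilde G\|_2$. This proves \eqref{eq:onematching}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We first record the effect of revealing one coordinate.

\begin{lemma}[Revealing one coordinate]\label{lem:step}
Suppose $X$ is stratified and \eqref{eq:load} holds. Let $a_j=\E[\bar F\mid X_j]$ and $\sigma_j^2=\Var(F\mid X_j)$. Then
\[
|a_j|\le2A,\qquad|\sigma_j-\sigma|\le2A,\qquad\sum_j\E(\sigma_j^2-\sigma^2)^2\le KA^2\sigma^2 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and a possible value $x$ of $X_j$. If $j$ is a singleton, obtain $X'$ from $X$ by setting coordinate $j$ to $x$. Otherwise, regard the entries of the list of labels as distinguishable, fix one entry equal to $x$, and obtain $X'$ by exchanging that entry with the one at position $j$. In both cases $X'$ has the law of $X$ given $X_j=x$, and it differs from $X$ in at most two coordinates. Hence $|F(X')-F(X)|\le2A$, which gives the first two bounds.

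Lemma~\ref{lem:var}, with single coordinates as the sets and unit weights, gives
\begin{equation}\label{eq:linear}
\Bigl\|\sum_jh_j(X_j)\Bigr\|_2^2\le2\sum_j\|h_j(X_j)\|_2^2
\end{equation}
for centered $h_j$. Thus $\sum_j\E a_j^2=\E[\bar F\sum_ja_j]\le\sigma(2\sum_j\E a_j^2)^{1/2}$, that is, $\sum_j\E a_j^2\le2\sigma^2$. Next let $g_j=\E[\bar F^2\mid X_j]-\sigma^2$. By Proposition~\ref{prop:key}(ii) and \eqref{eq:linear},
\[
\sum_j\E g_j^2=\E\Bigl[\bar F^2\sum_jg_j\Bigr]\le48A\sigma\Bigl(2\sum_j\E g_j^2\Bigr)^{1/2},
\]
so $\sum_j\E g_j^2\le2\cdot48^2A^2\sigma^2$. The last claim follows because $\sigma_j^2-\sigma^2=g_j-a_j^2$ and $a_j^4\le4A^2a_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\log(em)$ and $\eta=2A\sqrt L\ge2A$. Reveal the coordinates in a uniformly random order, independent of $X$. Let $\cF_t$ record the first $t$ indices and their values. Define
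\[
x_t=\E[\bar F\mid\cF_t],\quad v_t=\Var(F\mid\cF_t)+\eta^2,\quad D_t=x_{t+1}-x_t,\quad\Delta_t=v_{t+1}-v_t .
\]
Then $(x_0,v_0)=(0,\sigma^2+\eta^2)$ and $(x_m,v_m)=(\bar F,\eta^2)$. The martingale property and the law of total variance give
\begin{equation}\label{eq:mart}
\E[D_t\mid\cF_t]=0,\qquad\E[D_t^2+\Delta_t\mid\cF_t]=0 .
\end{equation}

Given $\cF_t$, the remaining $m-t$ coordinates are stratified, \eqref{eq:load} still holds, and the next index is uniform among them. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:incr}
|D_t|\le2A,\qquad v_{t+1}\ge v_t/3,\qquad\E[\Delta_t^2\mid\cF_t]\le\frac{KA^2v_t}{m-t}.
\end{equation}
For the middle inequality, note that the conditional standard deviation changes by at most $\eta$. Hence $v_t-\eta^2\le2(v_{t+1}-\eta^2)+2\eta^2$, and $v_t\le2v_{t+1}+\eta^2\le3v_{t+1}$.

We need two sums over $0\le t<m$. By \eqref{eq:incr},
\begin{equation}\label{eq:sum1}
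\sum_t\E\frac{\Delta_t^2}{v_t}\le KA^2L\le K\eta^2 .
\end{equation}
By \eqref{eq:mart} and the inequality $\log(1+y)\le y$,
\begin{equation}\label{eq:sum2}
\sum_t\E\frac{D_t^2}{v_t}=-\sum_t\E\frac{\Delta_t}{v_t}\le\sum_t\E\log\frac{v_t}{v_{t+1}}=\log\Bigl(1+\frac{\sigma^2}{\eta^2}\Bigr)=:q .
\end{equation}
Since $\sigma^2=\sum_t\E D_t^2\le4mA^2$, we have $q\le\log(1+m)\le L$.

Let $\phi$ be $1$-Lipschitz and $\Psi(x,v)=\E\phi(x+\sqrt vZ)$. Then $\partial_v\Psi=\frac12\partial_x^2\Psi$. Placing one derivative on $\phi$ and the others on the normal density shows that $|\partial_x^r\Psi(x,v)|\le Kv^{-(r-1)/2}$ for $r=3,4$. Expand first in $v$, using $v_{t+1}\ge v_t/3$, and then in $x$. This gives
\[
\Psi(x_{t+1},v_{t+1})-\Psi(x_t,v_t)
=D_t\,\partial_x\Psi(x_t,v_t)+\tfrac12(D_t^2+\Delta_t)\,\partial_x^2\Psi(x_t,v_t)+r_t,
\]
where
\[
|r_t|\le K\Bigl(\frac{|D_t|^3}{v_t}+\frac{|D_t\Delta_t|}{v_t}+\frac{\Delta_t^2}{v_t^{3/2}}\Bigr).
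\]
The first two terms of the expansion have mean zero by \eqref{eq:mart}. Sum over $t$, and use $|D_t|\le2A$, $v_t\ge\eta^2$, Cauchy--Schwarz, \eqref{eq:sum1} and \eqref{eq:sum2}. We obtain
\[
|\E\Psi(\bar F,\eta^2)-\Psi(0,\sigma^2+\eta^2)|\le K(Aq+\eta\sqrt q+\eta)\le K\eta(1+\sqrt q),
\]
where the last step uses $A\sqrt q\le A\sqrt L\le\eta$. Removing the added variance $\eta^2$ changes each of the two terms on the left by at most $\eta$. Taking the supremum over $\phi$ and rescaling gives
\[
d_W(\bar F/\sigma,Z)\le K\varepsilon(1+\sqrt q).
\]
The two bounds of the theorem follow from $q\le2\log(e+1/\varepsilon)$ and $q\le L$.
\end{proof}

\subsection{Proof of the results for experiments}

In this subsection, implied constants may depend on $C_0$, on $p$, and on the number of estimands. Units with $\gamma_u=0$ are omitted from sums.

\subsubsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
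\textbf{Part (i).}
For each cluster $i$, let $\Xi_i$ list one draw of the within-cluster treatment vector for each possible value of $C_i$. Take the $\Xi_i$ to be independent of one another and of $\bC$, and let $\bW_i$ be the entry of $\Xi_i$ selected by $C_i$. By Assumption~\ref{ass:mech}, this reproduces the law of $(\bC,\bW)$. The vector $X=(\bC,\Xi_1,\dots,\Xi_n)$ is stratified and has $2n$ coordinates. The outcome and weights of unit $u$ are functions of $X_{S_u}$, where $S_u$ indexes $C_i$ and $\Xi_i$ for $i\in\cN_u^{(cl)}$. Lemma~\ref{lem:var} with $w_u=\gamma_u$ gives, for any functions $h_u$ of $X_{S_u}$,
\begin{equation}\label{eq:varexp}
\Var\Bigl(\sum_u\gamma_uh_u\Bigr)\le2\delta\sum_u\gamma_u\Var(h_u).
\end{equation}

Assumption~\ref{ass:weights} implies $|\tau_l|\le C_0^2$ and $\E\beta_{ul}^2\le C_0b$. Hence $|V_{ul}|=O(b)$ and $\E V_{ul}^2=O(b)$, uniformly. Let $F_l=\sum_u\gamma_uV_{ul}$ and $B_l=\sum_u\gamma_u\beta_{ul}$. These have means $0$ and $1$, and by \eqref{eq:varexp} both have variance $O(b\delta)$. In particular $\|\bS\|=O(b\delta)$.

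Now assume the eigenvalue condition, and write $\lambda=\lambda_{\min}(\bS)$. Then $b^2\delta^2=o(\lambda)$ and $\lambda=O(b\delta)$, so $b\delta\to0$. Consequently,
\begin{equation}\label{eq:hajek}
\hat\tau_l-\tau_l=F_l/B_l=F_l+O_P(b\delta)=F_l+o_P(\sqrt\lambda),
\end{equation}
where the first equality holds with probability tending to one. For any unit vector $\mathbf t$, the sum $\sum_u\gamma_u\mathbf t^\top\bS^{-1/2}\bV_u$ has mean zero and variance one, and it satisfies \eqref{eq:load} with $A=O(b\delta/\sqrt\lambda)$. Thus $\varepsilon\to0$ in Theorem~\ref{thm:main}. The Cram\'er--Wold device and \eqref{eq:hajek} complete the proof.

\medskip\noindent\textbf{Part (ii).}
Take any sequence of values $\mathbf c$ in the support of $\bC$, and condition on $\bC=\mathbf c$. Use $X=\bW$ and $S_u=\cN_u$. By Assumption~\ref{ass:agnostic}, $F_l$ and $B_l$ still have means $0$ and $1$, and the moment bounds above still hold. The argument of part (i) applies with $N$, $\delta_0$ and $\bS(\mathbf c)$ in place of $2n$, $\delta$ and $\bS$. Since the sequence is arbitrary, the conditional expectation of each bounded continuous test function converges uniformly in $\mathbf c$. Averaging over $\bC$ gives the claim.
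\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:degree}}

\begin{proof}
Each summand of $\hat\tau_D$ is a function of $\bW_{\cN_u}$ with range $O(1/N)$. So Theorem~\ref{thm:main} applies with $m=N$ and $A=O(d/N)$. We get $\varepsilon^2=O(d^2\log N/N)$ in case (i) and $\varepsilon^2=O(d\log N/N)$ in case (ii).

For the last claim, let $d\ge2$, and let the network be a star on units $1,\dots,d$ with center $1$, all other units being isolated. Put $\chi_u=2W_u-1$. Take $Y_u=\chi_u\chi_1$ for $u\le d$ and $Y_u=0$ otherwise. Under either design $p_u=1/2$, so
\[
\hat\tau_D=\frac2N\sum_{u\le d}\chi_u^2\chi_1=\frac{2d}N\,\chi_1 .
\]
The standardized estimator is a fair sign, and $\sigma_D^2=4d^2/N^2$. This is at least $4/N$ when $d=\lceil\sqrt N\rceil$, and it equals $4d/N$ when $d=N$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ci}}

\begin{proof}
Consider the setting of Theorem~\ref{thm:clt}(i), and normalize $\ba$ to unit length. Let
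\[
\tilde\sigma^2=2\delta\sum_u\gamma_u(\ba^\top\bV_u)^2,\qquad\bar\sigma^2=\E\tilde\sigma^2=O(b\delta).
\]
By \eqref{eq:varexp}, $\bar\sigma^2\ge\ba^\top\bS\ba\ge\lambda$, so $b\delta=o(\bar\sigma)$. A second use of \eqref{eq:varexp}, together with $|\ba^\top\bV_u|=O(b)$, gives
\[
\Var(\tilde\sigma^2)\le8\delta^3\sum_u\gamma_u\E(\ba^\top\bV_u)^4=O(b^2\delta^2\bar\sigma^2)=o(\bar\sigma^4).
\]
By \eqref{eq:hajek}, $(\hat\tau_l-\tau_l)^2=O_P(b\delta)$. The triangle inequality and Cauchy--Schwarz then give
\[
(\hat\sigma-\tilde\sigma)^2\le2\delta\sum_l(\hat\tau_l-\tau_l)^2\sum_u\gamma_u\beta_{ul}^2=O_P(b^2\delta^2)=o_P(\bar\sigma^2).
\]
Hence $\hat\sigma/\bar\sigma\to1$ in probability, which gives the bound on the length. Theorem~\ref{thm:main} and \eqref{eq:hajek} show that $\ba^\top(\hat\bt-\bt)/(\ba^\top\bS\ba)^{1/2}\Rightarrow\mathcal N(0,1)$. The coverage claim follows because $\bar\sigma^2\ge\ba^\top\bS\ba$. In the setting of Theorem~\ref{thm:clt}(ii), apply the same argument conditionally along every sequence of values of $\bC$, and then average.
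\end{proof}

\end{document}
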